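\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\hZ{\hat{Z}}
\def\V{\mathcal{V}}
\def\his{\mathcal{H}}
\def\Q{\mathsf{Q}}
\def\an{{\rm an}}
\def\Var{{\rm Var}}
\def\poi{{\rm Poiss}}

\title{Particle MCMC with Few Synchronisations:\\
The Trade-off between Barriers, Span and Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle filter pools the weights of its particles once per observation. Poisson resampling lets particles evolve independently, but then nothing controls their number. We determine how much synchronisation is needed. Consider a stable state-space model with $m$ observations, accessed through a simulator. Tasks may compute and fork freely, but exchange information only at $R$ barriers. Between barriers they make at most $D$ consecutive simulations, where $2m\le D\le m^2$. We prove that the least worst-case expected number $W$ of simulations needed to estimate the likelihood, or to sample the hidden path, satisfies
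\[
\log W\asymp \log m+(m^2/D)^{1/(2R-1)}.
\]
For $D=2m$, polynomial cost therefore requires $(\frac12+o(1))\log m/\log\log m$ barriers. A multiscale Poisson tree algorithm attains this number at cost $O(m^2)$, the order of the fully synchronised filter. It yields an unbiased likelihood estimator and a uniformly ergodic particle Gibbs sampler with one barrier per iteration. For strongly mixing models two barriers suffice.
\end{abstract}

\section{Introduction}

Particle filters (Gordon et al., 1993; Del Moral, 2004) and particle MCMC (Andrieu et al., 2010) apply to state-space models in which one can only simulate transitions and evaluate likelihoods. For a stable model with $m$ observations, $O(m)$ particles give a likelihood estimator with bounded relative variance (C\'erou et al., 2011). They also give a Gibbs sampler whose convergence rate does not depend on $m$ (Lindsten et al., 2015; Andrieu et al., 2018). One run takes $O(m^2)$ simulations and $m$ resampling steps. At each of these steps the particles wait for one another.

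Much effort has gone into reducing this interaction. Whiteley et al.\ (2016) restrict which particles interact. Island filters (Verg\'e et al., 2015) resample within groups and, when necessary, between them. The particle cascade (Paige et al., 2014) replaces waiting by running averages shared within each generation. All these methods keep combining information as they move along the time axis. Divide-and-conquer smoothers (Lindsten et al., 2017; Corenflos et al., 2022) have only $\log_2m$ stages, but they join pieces of paths by evaluating transition densities.

C\k{a}ka{\l}a, Miasojedow and Niemiro (2017), henceforth CMN, introduced the Poisson Tree Particle Filter (PTPF) and its Gibbs sampler (PTGS). In their scheme synchronisation is not needed for correctness. They observed that intensities which depend only on the ancestry of a particle give a perfectly parallel algorithm. They rejected this choice because it leaves the population uncontrolled, and their rules synchronise in every generation or time strip. This raises a question: how many synchronisations does the control of the population require?

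We answer it with matching upper and lower bounds. The number of barriers can be reduced from $m$ to $(\frac12+o(1))\log m/\log\log m$, while the expected work stays $O(m^2)$ and the longest chain of simulations stays $O(m)$ (Theorem~\ref{th:quad}). No densities and no forgetting of the initial state are needed. This number of barriers is optimal, including the constant $\frac12$, among all algorithms with polynomial work and linear span. Theorem~\ref{th:main} gives the whole trade-off. With one, two or three barriers and linear span, the optimal work is $\exp\Theta(m)$, $\exp\Theta(m^{1/3})$ and $\exp\Theta(m^{1/5})$, respectively. The first case makes the objection of CMN a theorem.

Several ingredients are known. Independent branching has to be nearly critical (Glasserman et al., 1999), and it is common to tune algorithms by a pilot run (Botev and Kroese, 2012; Lee et al., 2014). Those pilots pass through the levels one at a time, with a synchronisation at each. Our pilot merges time windows, as divide-and-conquer smoothers do, but it merges only estimates of likelihoods. Hiding information in layers, one per round, is a classical device in parallel lower bounds (Nemirovski, 1994). Here it needs a new argument, because within one round a task may adaptively traverse the whole model many times. Golowich et al.\ (2026) prove a lower bound of order $\log m/\log\log m$ for a different resource, the number of particles of a myopic filter. We know of no earlier lower bound on the number of barriers.

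Section~\ref{sec:models} defines the models and the algorithms. Section~\ref{sec:guided} analyses Poisson trees with fixed intensities. The multiscale algorithm and the main theorems are in Section~\ref{sec:main}. Section~\ref{sec:variants} shows how the answer changes under a stronger and under a weaker assumption. Longer proofs are collected in the Appendix.

\section{State-Space Models and Synchronisation}\label{sec:models}

Let $X_1,\ldots,X_m$ be a Markov chain with kernels $P_0,\ldots,P_{m-1}$, started from a fixed state $x_0$. Let $\ell_t>0$ be the likelihood of the $t$th observation. The target is
\[
\pi(dx_{1:m})=\frac1z\prod_{t=1}^mP_{t-1}(x_{t-1},dx_t)\ell_t(x_t),
\]
where $z$ is the norming constant. For $s\le t$ put
\[
h_{s,t}(x)=\Ex\Big[\prod_{v=s+1}^t\ell_v(X_v)\,\Big|\,X_s=x\Big],\qquad H_{s,t}=\ell_sh_{s,t}.
\]
We call the model \textit{$\alpha$-stable} if
\begin{equation}\label{eq:stable}
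H_{s,t}(x)\le\alpha H_{s,t}(x')\qquad\text{for all }1\le s\le t\le m\text{ and all }x,x'.
\end{equation}
The functions $h_{s,t}$ inherit this property, since $h_{s,t}=P_sH_{s+1,t}$ for $s<t$. The usual strong mixing assumption
\begin{equation}\label{eq:mixing}
P_t(x,\cdot)\le\beta P_t(x',\cdot),\qquad \ell_t(x)\le\beta\ell_t(x')\qquad\text{for all }t,x,x'
\end{equation}
implies \eqref{eq:stable} with $\alpha=\beta^2$. Condition \eqref{eq:stable} also allows a state to record the entire past.

An algorithm knows $m$ and $\alpha$, and grows a tree whose root carries $x_0$ at time $0$. A \textit{call} at a node $i$ of time $t<m$ creates a child $j$ with a fresh state $X_j\sim P_t(X_i,\cdot)$. It returns a pointer to $j$ and the weight $\ell_{t+1}(X_j)$. As in the generic particle filter, the states themselves are not inspected. The path leading to $j$ is denoted by $X_{\an(j)}$.

The computation proceeds in \textit{rounds}.
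\begin{itemize}
\item A round starts with one task, which knows everything recorded in earlier rounds.
\item A task may compute without restriction, draw random numbers, make a call at any node it knows, stop, or \textit{fork} into finitely many numbered copies. Each copy inherits all the knowledge of the task. Tasks do not otherwise communicate.
\item When all tasks have stopped, their records are merged. This is a \textit{barrier}. The output is computed after the last barrier.
\end{itemize}
The algorithm has \textit{span} $D$ if, in each round, every line of descent of tasks makes at most $D$ calls. Its \textit{work} is the expected total number of calls. The standard filter has $m$ rounds and a perfectly parallel PTPF has one. A task may also look ahead, backtrack or run a particle filter of its own.

The output is a number $\hZ$ and a node $S$ of time $m$. It is \textit{accurate} if
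\begin{equation}\label{eq:accurate}
\Pr(z/2\le\hZ\le2z)\ge\tfrac34,\qquad \sup_{\mathcal D}\big|\Pr(X_{\an(S)}\in\mathcal D)-\pi(\mathcal D)\big|\le\tfrac14.
\end{equation}
Let $W_\alpha(m,D,R)$ be the infimum of those $W$ for which some algorithm with span $D$ and at most $R$ rounds is accurate, with work at most $W$, on every $\alpha$-stable model.

Throughout, $\alpha>1$, $m\ge4$ and $2m\le D\le m^2$. The letters $c,C$ denote positive constants which depend only on $\alpha$ and may change from line to line.

\section{Guided Poisson Tree Particle Filter}\label{sec:guided}

Fix a window $]a,b]$ of length $L=b-a$ and a state $x$ at time $a$. Write $z_t=h_{a,t}(x)$ for $a\le t\le b$. For the window $]0,m]$ we have $z_m=z$. The ratio $z_t/z_{s-1}$ is an average of values of $H_{s,t}$, so
\begin{equation}\label{eq:onesided}
\sup H_{s,t}\le\alpha\,z_t/z_{s-1},\qquad a<s\le t\le b.
\end{equation}
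A \textit{guide} is a sequence of positive numbers $g_a=1,g_{a+1},\ldots,g_b$, regarded as a guess of $(z_t)$. We measure its quality by
\[
\rho_t=g_t/z_t,\qquad \kappa(g)=\max_{a\le s,t\le b}\rho_s/\rho_t.
\]
Since $\rho_a=1$, both $\rho_t$ and $1/\rho_t$ are at most $\kappa(g)$. A sequence $(y_t)$ is \textit{good} if $1/(2\alpha)\le y_t/z_t\le2\alpha$ for all $t\in[a,b]$.

The following algorithm is PTPF with the fixed intensity parameters $\Lambda_t=g_{t-1}/g_t$. It takes one round and has span $L$.

\begin{center}Algorithm gPTPF (guided PTPF)\end{center}
\hrule\smallskip
\begin{algorithmic}
\STATE Input $]a,b]$, a root with state $x$, a guide $g$, an intensity $\lambda>0$
\STATE Give the root $\poi(\lambda)$ children
\FORALL{created nodes $i$ of time $t\in\,]a,b[$}
\STATE Give $i$ $\poi(\ell_t(X_i)g_{t-1}/g_t)$ children \COMMENT{A separate task for each child}
\ENDFOR
\STATE \COMMENT{Barrier; $\V_t$ is the set of nodes of time $t$}
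\STATE $\hZ_a:=1$;\quad $\hZ_t:=(g_{t-1}/\lambda)\sum_{i\in\V_t}\ell_t(X_i)$ for $a<t\le b$
\STATE If $\V_b\neq\emptyset$, draw $S\in\V_b$ with $\Pr(S=i)\propto\ell_b(X_i)$
\end{algorithmic}
\smallskip\hrule\medskip

We recall two facts from CMN (Sections 3.1 and 4), for the window $]0,m]$. In the \textit{conditional} filter a given path $x_{1:m}$ is inserted in the tree. The root and the nonterminal nodes of this path receive additional children with the usual Poisson intensities, and these evolve as usual. Write $\Ex_{x_{1:m}}$ for the corresponding expectation. First, for every nonnegative function $F$ of the tree $\mathbb A$ and of a path,
\begin{equation}\label{eq:spine}
\Ex\big[\hZ_mF(\mathbb A,X_{\an(S)})\big]=z\int\pi(dx_{1:m})\,\Ex_{x_{1:m}}F(\mathbb A,x_{1:m}).
\end{equation}
Second, PTGS, which runs the conditional filter and then draws a new $S$, preserves $\pi$.

\begin{prop}\label{pr:tree}
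Let $\Delta=(\alpha/\lambda)\sum_{t=a}^{b-1}\rho_t$.
\begin{itemize}
\item[(i)] $\Ex\hZ_t=z_t$, $\Ex|\V_{t+1}|=\lambda/\rho_t$ and $\Var(\hZ_b/z_b)\le\Delta$.
\item[(ii)] The sequence $(\hZ_t)$ is good with probability at least $1-4\Delta$.
\item[(iii)] On $]0,m]$, the kernel of PTGS is bounded below by $\pi/(1+2\Delta)$. From any path, one iteration has work at most $\lambda\sum_{t<m}1/\rho_t+\alpha\sum_{s<t<m}\rho_s/\rho_t$.
\end{itemize}
\end{prop}

\begin{proof}
Put $M_a=z_b$ and $M_t=(g_{t-1}/\lambda)\sum_{i\in\V_t}H_{t,b}(X_i)$. Given the earlier generations, the states in $\V_t$ form a Poisson process. Hence $M$ is a martingale with $M_b=\hZ_b$, and the conditional variance of $M_t$ is at most $(g_{t-1}/\lambda)M_{t-1}\sup H_{t,b}$. By \eqref{eq:onesided}, the mean of this bound is at most $(\alpha/\lambda)\rho_{t-1}z_b^2$. This gives the mean and the variance of $\hZ_b$. The same argument gives $\Ex\hZ_t=z_t$, and $\Ex|\V_{t+1}|=(\lambda/g_t)\Ex\hZ_t$.

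Both $M_t/\hZ_t$ (when defined) and $z_b/z_t$ are averages of values of $h_{t,b}$. Therefore
\begin{equation}\label{eq:compare}
\alpha^{-1}M_t/z_b\le\hZ_t/z_t\le\alpha M_t/z_b.
\end{equation}
By Kolmogorov's inequality, $\max_t|M_t/z_b-1|\le\frac12$ with probability at least $1-4\Delta$. This proves (ii).

For (iii) we use two conditioning paths and Jensen's inequality, as in Andrieu et al.\ (2018). In the conditional filter given $x=x_{1:m}$, write $\hZ_m=\hZ^\circ+U_x$. Here $\hZ^\circ$ comes from the additional children of the root, which form an unconditional tree independent of the rest. By \eqref{eq:onesided},
\[
\Ex U_x=\sum_{t=1}^m\frac{g_{t-1}}\lambda H_{t,m}(x_t)\le z\Delta.
\]
Keep only the event that the new path lies in the unconditional tree, and apply \eqref{eq:spine} to that tree. The probability of moving to a set $\mathcal D$ is then at least
\[
\int_{\mathcal D}\pi(dy)\,\Ex\frac{z}{\hZ^\circ+U_y+U_x}\ge\frac{\pi(\mathcal D)}{1+2\Delta}.
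\]
Finally, for $s\le t<m$, the additional children of $x_s$ contribute on average $(g_{s-1}/g_t)H_{s,t}(x_s)\le\alpha\rho_{s-1}/\rho_t$ nodes at time $t+1$.
\end{proof}

Thus a guide with bounded $\kappa$ keeps the expected population of order $\lambda$ without any interaction. The problem is to find such a guide in few rounds.

\subsection{Local filters}

On short windows a single task can do without a guide. A \textit{local filter} is the bootstrap filter with $k$ particles $X_t^1,\ldots,X_t^k$ and multinomial resampling, run by one task on $]a,b]$ from $x$. It makes $kL$ calls and returns $\hZ_t=\prod_{s=a+1}^tk^{-1}\sum_i\ell_s(X_s^i)$. Put $C_0=10\alpha^7$.

\begin{lem}\label{le:local}
A local filter satisfies $\Ex\hZ_t=z_t$, $\Ex(\hZ_b/z_b)^2\le e^{C_0L/k}$ and, for either sign,
\begin{equation}\label{eq:moments}
\big\|\max_t(\hZ_t/z_t)^{\pm1}\big\|_4\le2\alpha e^{C_0L/k}.
\end{equation}
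The average of $N\ge32e^{C_0L/k}$ independent runs is good with probability at least $7/8$.
\end{lem}

\begin{proof}
Put $M_a=z_b$ and $M_t=\hZ_{t-1}k^{-1}\sum_iH_{t,b}(X_t^i)$. Given the past, $M_t/M_{t-1}$ is an average of $k$ independent variables with mean $1$ and values in $[1/\alpha,\alpha]$. Its variance is at most $\alpha/k$. By Taylor's formula its $p$th moment is at most $1+C_0/k$ for $|p|\le4$. So $M$ is a martingale and $\Ex(M_b/z_b)^p\le e^{C_0L/k}$. Inequality \eqref{eq:compare} holds as before. Doob's inequality for the submartingales $M$ and $1/M$ gives \eqref{eq:moments}. Kolmogorov's inequality for the average of $N$ copies of $M$ gives the last claim.
\end{proof}

\section{Particle MCMC with Few Barriers}\label{sec:main}

Draw one path $\xi_0=x_0,\xi_1,\ldots,\xi_m$ from the prior, and start every window $]a,b]$ from $\xi_a$. This state may be very untypical of the posterior. Nevertheless, by \eqref{eq:stable}, it changes the likelihood of the window by at most a factor $\alpha$, however long the window is.

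Let a window be divided into at most $K$ consecutive subwindows $]a_j,a_{j+1}]$ with guides $g^j$. Their \textit{concatenation} $\bar g$ is given by $\bar g_t=\bar g_{a_j}g^j_t$ on $[a_j,a_{j+1}]$. On this interval, $z_t/z_{a_j}$ is within a factor $\alpha$ of $h_{a_j,t}(\xi_{a_j})$. So $\log(\bar g_t/z_t)$ oscillates there by at most $\log(\alpha^2\kappa(g^j))$, and
\begin{equation}\label{eq:concat}
\kappa(\bar g)\le\alpha^{2K}\prod_j\kappa(g^j).
\end{equation}
A Poisson tree can follow $\bar g$ at an extra cost $e^{O(K)}$. Its output is a new guide with bounded $\kappa$, so the errors do not accumulate from round to round. We can afford $K$ of order $\log m$, which explains the number of rounds.

Fix integers $R\ge2$, $k$, $L_1$ and $K_2,\ldots,K_R$. Put $L_r=K_rL_{r-1}$ and assume $L_R\ge m$. The windows of level $r$ are the nonempty sets $]jL_r,(j+1)L_r]\,\cap\,]0,m]$. Let $B_r=(5\alpha^4)^{K_r}$ and $N=\lceil32e^{C_0L_1/k}\rceil$. Let $n_1,\ldots,n_{R-1}$ be odd integers. Medians are taken separately for each $t$.

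\begin{center}Algorithm MPT (Multiscale Poisson Tree)\end{center}
\hrule\smallskip
\begin{algorithmic}
\STATE \COMMENT{Round 1:}
\STATE Draw $\xi$ from the prior
\FORALL{windows of level 1, in parallel}
\STATE Run $n_1$ groups of $N$ local filters and average $(\hZ_t)$ within each group
\STATE $g:=$ the median of the $n_1$ averages
\ENDFOR
\STATE \COMMENT{Round $r$, for $r=2,\ldots,R-1$:}
\FORALL{windows of level $r$, in parallel}
\STATE $\bar g:=$ the concatenation of the guides of level $r-1$
\STATE Run $n_r$ copies of gPTPF with guide $\bar g$ and $\lambda=32\alpha B_rL_r$
\STATE $g_t:=$ the median of the values $\hZ_t$, projected on $[\bar g_t/B_r,\,B_r\bar g_t]$
\ENDFOR
\STATE \COMMENT{Round $R$:}
\STATE $g^*:=$ the concatenation of the guides of level $R-1$
\STATE Run gPTPF on $]0,m]$ with guide $g^*$ and $\lambda=16\alpha B_Rm$
\STATE Output $g^*$, $\hZ=\hZ_m$ and $S$ \COMMENT{If the tree dies out, $S$ is the last node of $\xi$}
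\end{algorithmic}
\smallskip\hrule\medskip

A rare bad guide could make the next population explode and dominate the expected work. The medians and the projections prevent this. Put $\Gamma_r=\prod_{s=r+1}^{R-1}2B_s^4$, with $\Gamma_{R-1}=1$.

\begin{prop}\label{pr:mpt}
The numbers $n_r$ can be chosen so that, on every $\alpha$-stable model, MPT is accurate,
\[
\Ex\kappa(g^*)\le B_R,\qquad \Ex\hZ=z,\qquad\Var(\hZ/z)\le1/16,
\]
and the work is at most
\begin{equation}\label{eq:work}
Cmk\,e^{CL_1/k}(1+\log\Gamma_1)+C\sum_{r=2}^RmL_rB_r^2(1+\log\Gamma_{r-1}).
\end{equation}
The span is at most $m+kL_1$ in round $1$ and at most $\min(L_r,m)$ in round $r\ge2$.
\end{prop}

Our first theorem says that almost all barriers can be removed without changing the order of the work.

\begin{thm}\label{th:quad}
Let $q=m/\sqrt D$. The parameters of MPT can be chosen so that it has span $D$, work at most $Cm^2$, and
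\[
R\le(1+o(1))\frac{\log q}{\log\log q}\qquad(q\to\infty).
\]
The spans of all the rounds add up to at most $D+4m$, and $\Ex\kappa(g^*)\le C$.

Given $g^*$, PTGS with this guide and $\lambda=m$ has one barrier per iteration. An iteration has span $m$ and work at most $(1+\alpha)\kappa(g^*)m^2$. From any initial path, the total variation distance to $\pi$ after $j$ iterations is at most $\big(1-1/(1+2\alpha\kappa(g^*))\big)^j$.
\end{thm}

The unbiased estimator $\hZ$ can also be used in the particle marginal Metropolis--Hastings algorithm of Andrieu et al.\ (2010). The main result describes the optimal work for every number of barriers.

\begin{thm}\label{th:main}
For every $\alpha>1$ there are $c,C>0$ with the following property. For all $m\ge4$, $2m\le D\le m^2$ and $R\ge1$,
\[
c\,(u+\log m)\le\log W_\alpha(m,D,R)\le C\,(u+\log m),\qquad u=\Big(\frac{m^2}D\Big)^{1/(2R-1)}.
\]
The lower bound holds even if only one of the two requirements in \eqref{eq:accurate} is imposed.
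\end{thm}

\begin{cor}\label{co:barriers}
Fix $\varepsilon>0$ and let $2m\le D\le m^{2-\varepsilon}$. As $m\to\infty$,
\[
(1+o(1))\frac{\log(m/\sqrt D)}{\log\log m}
\]
barriers are necessary for work $m^{O(1)}$ and sufficient for work $O(m^2)$.
\end{cor}

\begin{proof}
By Theorem~\ref{th:main}, work $m^p$ forces $u\le Cp\log m$, that is, $2R-1\ge\log(m^2/D)/\log(Cp\log m)$. Sufficiency is Theorem~\ref{th:quad}, because $\log\log q\sim\log\log m$.
\end{proof}

The lower bound rests on the following idea. We build a model with many hidden signs, each too faint for one line of tasks to read. The posterior favours positive signs. An algorithm can collect them only by multiplying the tasks which see unusually strong evidence. Such tasks are much more common in a second stable model, where the signal is twice as strong, and there the population would explode. A barrier reveals which model is the true one. We therefore nest the construction, so that the signal at the next level is doubled only on paths which have already collected positive signs at the present level.

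\begin{rem}
With $k=L_1=1$ no local resampling takes place, and all branching within a round depends on ancestry alone, as in the perfectly parallel scenario of CMN. The proof of Theorem~\ref{th:quad} then gives work $O(m^2)$ with $(1+o(1))\log m/\log\log m$ barriers.
\end{rem}

\begin{rem}
The lower bound concerns expected work in the worst case over the models. A shared counter which aborts a round is a form of communication, and is not covered. Nor do we claim the bound when the number of calls is restricted only with high probability. The constants in the upper bounds are large, and we have not optimised them.
\end{rem}

\section{Variants and Extensions}\label{sec:variants}

\subsection{Strongly mixing models}

If the filter forgets its initial state, overlapping windows remove the factor $\alpha^{2K}$ in \eqref{eq:concat}. A single pilot round is then enough.

\begin{thm}\label{th:mixing}
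Assume \eqref{eq:mixing} and put $\alpha=\beta^2$. One round with span $2m$ and work at most $Cm^2$ produces a guide on $]0,m]$ such that $\Ex[\rho_s/\rho_t]\le C$ for all $s,t$. Consequently, two rounds and work $Cm^2$ give an accurate output with $\Ex\hZ=z$ and $\Var(\hZ/z)\le1/16$.
\end{thm}

\subsection{One-sided stability}

For the fully synchronised Gibbs sampler, Andrieu et al.\ (2018) need only their condition (A1). In our notation it is \eqref{eq:onesided} for the single window $]0,m]$. Under this condition a logarithmic number of barriers is out of reach.

\begin{thm}\label{th:onesided}
Consider the models which satisfy \eqref{eq:onesided} on $]0,m]$ with $\alpha=2$. Suppose that an algorithm with $R$ rounds and span $D$ has work at most $W$, and meets the second requirement in \eqref{eq:accurate}, on all these models. Then $\log W\ge c\,m^2/(DR^2)$.
\end{thm}

For span $2m$ and polynomial work, the necessary number of barriers is thus at most two under \eqref{eq:mixing}, of order $\log m/\log\log m$ under \eqref{eq:stable}, and at least of order $\sqrt{m/\log m}$ under (A1). The known guarantees for the standard sampler have the same order in all three classes.

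\subsection{Continuous time models}

Consider a hidden piecewise deterministic process with a multiplicative likelihood, as in CMN, and cut the time interval into $m$ strips. Let $X_t$ be the part of the skeleton which determines the path on the $t$th strip, and let $\ell_t$ be the likelihood of that strip. For a Markov process one may simply take for $X_t$ the path on the strip. In both cases $(X_t)$ is a Markov chain, and a call simulates one strip. Theorem~\ref{th:quad} applies whenever this chain satisfies \eqref{eq:stable}. Once the guide is known, a particle branches when it reaches the end of a strip, without waiting for the others.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{pr:mpt}}

Condition on $\xi$. The guides of different windows of the same level are then independent. Put $A=4\alpha^2$, so that a good guide has $\kappa\le A$. We show by induction that every guide $g$ of level $r\le R-1$ satisfies
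\begin{equation}\label{eq:induction}
\Ex[\kappa(g);\,\kappa(g)>A]\le1/\Gamma_r.
\end{equation}
We use the following consequence of Hoeffding's inequality. If $n$ independent sequences are each good with probability at least $7/8$, then their median is good with probability at least $1-e^{-n/4}$.

Let $r=1$. By convexity, \eqref{eq:moments} also holds for the group averages. The median of an odd number of positive values is at most twice their mean, and the same applies to their reciprocals. Hence $\|\max_t\rho_t^{\pm1}\|_4\le4\alpha e^{C_0L_1/k}$. By H\"older's inequality,
\[
\Ex[\kappa(g);\,\kappa(g)>A]\le16\alpha^2e^{2C_0L_1/k}e^{-n_1/8}.
\]
So \eqref{eq:induction} holds for some odd $n_1\le C(1+L_1/k+\log\Gamma_1)$. Round 1 makes $m+n_1Nkm$ calls, which gives the first term of \eqref{eq:work}.

Now let $2\le r\le R$ and assume \eqref{eq:induction} at level $r-1$. Fix a window of level $r$. Let $F$ be the event that one of its subwindows has a guide with $\kappa>A$. Each of these guides has $\Ex\kappa\le A+1$, and $\alpha^2(A+1)\le5\alpha^4$. By \eqref{eq:concat} and independence,
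\begin{equation}\label{eq:gbar}
\Ex\kappa(\bar g)\le B_r,\qquad\Ex[\kappa(\bar g);F]\le\frac{K_rB_r}{\Gamma_{r-1}}\le\frac{B_r^2}{\Gamma_{r-1}},\qquad\kappa(\bar g)\le B_r\ \text{ outside }F.
\end{equation}

Suppose $r<R$, and let $n_r$ be the least odd integer not below $4\log\Gamma_{r-1}$. Outside $F$ we have $\Delta\le1/32$, so each run is good with conditional probability at least $7/8$. Also $z_t\in[\bar g_t/B_r,B_r\bar g_t]$ outside $F$, so the projection of a good median is good. In every case the projection ensures that $\kappa(g)\le B_r^2\kappa(\bar g)$. Therefore
\[
\Ex[\kappa(g);\,\kappa(g)>A]\le B_r^2\Big(\frac{B_r^2}{\Gamma_{r-1}}+B_re^{-n_r/4}\Big)\le\frac{2B_r^4}{\Gamma_{r-1}}=\frac1{\Gamma_r}.
\]
This completes the induction. By Proposition~\ref{pr:tree}(i) and \eqref{eq:gbar}, the work of round $r$ is at most $n_r\cdot32\alpha B_rL_r\cdot mB_r$.

For $r=R$, \eqref{eq:gbar} gives $\Ex\kappa(g^*)\le B_R$. The last round has work at most $16\alpha B_R^2m^2$, and $m\le L_R$. This proves \eqref{eq:work}. Given $g^*$, the estimator $\hZ$ is unbiased, so $\Var(\hZ/z)\le\Ex\Delta\le1/16$. Chebyshev's inequality gives the first part of \eqref{eq:accurate}. By \eqref{eq:spine},
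\begin{equation}\label{eq:proper}
\Ex[\hZ;\,X_{\an(S)}\in\mathcal D]=z\pi(\mathcal D).
\end{equation}
Hence the distance in the second part of \eqref{eq:accurate} is at most $\Ex|\hZ/z-1|\le1/4$. The bounds on the span follow from the construction. \qed

\subsection{Proof of Theorem \ref{th:quad}}

Take $L_1=\lceil\sqrt D\rceil\le m$ and $k=\lfloor D/(2L_1)\rfloor\ge1$. Then $m+kL_1\le D$, $k\le L_1$ and $L_1/k\le4L_1^2/D\le16$. Put $q_r=m/L_r$ and
\[
K_r=\max\Big(2,\Big\lfloor\frac{\log q_{r-1}}{4\log(5\alpha^4)}\Big\rfloor\Big).
\]
Let $R$ be the first $r\ge2$ with $L_r\ge m$. Then $1\le q_{R-1}\le K_R$, which forces $K_R=2$. Hence $B_R\le C$ and $\sum_rL_r\le2L_R\le4m$.

We have $B_r^2\le Cq_{r-1}^{1/2}$ and $q_{r-1}\ge2^{R-r}$. Moreover $K_s\le2+\log q_{r-1}$ for $s\ge r$. It follows that $\log\Gamma_{r-1}\le C(1+\log q_{r-1})^2$. Since $mk\le m^2/q_1$ and $mL_r=m^2K_r/q_{r-1}$, the bound \eqref{eq:work} is at most
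\[
Cm^2\sum_{r=2}^R\frac{(1+\log q_{r-1})^3}{q_{r-1}^{1/2}}\le Cm^2\sum_{r=2}^R2^{-(R-r)/4}\le Cm^2.
\]

To count the rounds, put $y=\log q_1=\log q+O(1)$. While $\log q_r\ge y/(\log y)^2$, the next round decreases $\log q_r$ by at least $(1-o(1))\log y$. Every later round decreases it by at least $\log2$. Thus $R\le(1+o(1))y/\log y$.

The claims about PTGS follow from Proposition~\ref{pr:tree}(iii), where now $\Delta\le\alpha\kappa(g^*)$. \qed

\subsection{Proof of the upper bound in Theorem \ref{th:main}}

We may assume $R\le\lceil\log_2m\rceil$, because at this value $u\le2$ and $W_\alpha$ does not increase with $R$. Take $L_1=\lceil\sqrt{Du}\rceil\le m$ and $k=\lfloor D/(2L_1)\rfloor$. Then $1\le k\le m$, $m+kL_1\le D$ and $L_1/k\le16u$.

If $R\ge2$, let all $K_r=\lceil u\rceil$. Since $\sqrt D\,u^{R-1/2}=m$, we have $m\le L_R\le2^Rm\le2m^2$. Also $B_r\le e^{Cu}$ and $\log\Gamma_r\le CRu$. So \eqref{eq:work} is at most $CR^2m^3e^{Cu}$.

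If $R=1$, then $L_1=m$. Run $N$ local filters on $]0,m]$ and let $\hZ$ be the average of their estimates. Choose a filter with probability proportional to its estimate, and one of its terminal particles with probability proportional to its weight. Identity \eqref{eq:proper} holds for one bootstrap filter (Del Moral, 2004), and hence for this mixture. Lemma~\ref{le:local} gives $\Var(\hZ/z)\le1/32$, so the output is accurate as above. The work is $Nkm\le Cm^2e^{Cu}$. \qed

\subsection{Tests and gates}

This construction serves both lower bounds. Put
\[
\gamma=\tfrac1{10}\log\alpha,\qquad\eta=\tfrac14\tanh(\tanh1\cdot\tanh\gamma).
\]
For an integer $K$ with $1\le K\le D$, let
\begin{equation}\label{eq:n}
n=\Big\lceil\frac2\eta\sqrt{\frac DK}\Big\rceil\le\frac3\eta\sqrt{\frac DK},\qquad\theta=\frac1n,\qquad\text{so that}\quad2\theta^2D\le\frac{\eta^2K}2.
\end{equation}

A \textit{test} of strength $\vartheta$ occupies $n$ consecutive time steps. At its first step a uniform \textit{sign} $\sigma\in\{-1,1\}$ is drawn. At each of its steps a \textit{coin} $\epsilon\in\{-1,1\}$ is drawn with probability $e^{\vartheta\sigma\epsilon}/(2\cosh\vartheta)$, and the likelihood is $e^{\gamma\epsilon}$. The weights thus reveal the coins but not the sign. Given $\sigma$, the mean weight of one step is $w(\sigma\vartheta)$, where
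\[
w(v)=\frac{\cosh(\gamma+v)}{\cosh v}=\cosh\gamma\,(1+\tanh\gamma\tanh v).
\]
Since $0\le(\log w)'\le\gamma$,
\begin{equation}\label{eq:onetest}
e^{-2\gamma}\le\big(w(v)/w(0)\big)^j\le e^{2\gamma}\qquad\text{for }|v|\le2\theta,\ 0\le j\le n.
\end{equation}

A \textit{layout} is a sequence of consecutive tests, each with a level in $\{1,\ldots,R\}$. It is padded to length $m$ by steps with likelihood $1$. The tests of level $r$ are partitioned into sets of size $K$, called \textit{gates} of level $r$. A gate is located at the end of its last test. Every test of level $r\ge2$ has a \textit{key}, which is a gate of level $r-1$ located before the test begins. Along a path we define, by induction on the level:
\begin{itemize}
\item a test is \textit{active} if its level is $1$ or its key is open;
\item a gate is \textit{open} if the signs of its active tests add up to at least $2\eta K$.
\end{itemize}
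The state $X_t$ lists all signs and coins up to time $t$. In model $\Q_0$ all tests have strength $\theta$. In model $\Q_r$, $1\le r\le R$, the active tests of level $r$ have strength $2\theta$ and the others have strength $\theta$. We use the same symbols for the laws of a run of the algorithm.

Under the posterior of $\Q_0$ the tests are independent, and each sign has mean
\begin{equation}\label{eq:bias}
\tanh\big(n\,{\rm artanh}(\tanh\gamma\tanh\theta)\big)\ge4\eta,
\end{equation}
because $n\tanh(1/n)\ge\tanh1$.

\begin{lem}\label{le:gates}
Suppose that an algorithm with $R$ rounds and span $D$ has work at most $W$ on each of $\Q_1,\ldots,\Q_R$. Then, under $\Q_0$, it creates a node whose path contains an open gate of level $R$ with probability at most $RWe^{-\eta^2K/2}$.
\end{lem}

\begin{proof}
Let $E_r$ be the event that no path created in the first $r$ rounds contains an open gate of level $r$. Let $E_0$ be the sure event. It suffices to prove that
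\begin{equation}\label{eq:oneround}
\Q_0(E_{r-1}\setminus E_r)\le We^{-\eta^2K/2},\qquad1\le r\le R.
\end{equation}

\textit{Conditioning.} Draw in advance the private random numbers of all potential tasks. Let $\his$ consist of these numbers and of everything generated before round $r$, including the signs. Models $\Q_0$ and $\Q_r$ treat a call differently only when the new node lies in an active test of level $r$. On $E_{r-1}$ no such node exists before round $r$. So the laws of $\his$ under $\Q_0$ and $\Q_r$ agree on $E_{r-1}$. Fix $\his\in E_{r-1}$. No old path contains an open gate of level $r$. Hence $E_r$ can fail only if a call of round $r$ \textit{succeeds}, meaning that it creates a node located at an open gate of level $r$.

\textit{One line of tasks.} Give each call of round $r$ an address, formed by the copy numbers at the preceding forks and the number of preceding calls on its line. There are countably many addresses. Following a fixed address is a sequential procedure with at most $D$ calls, whose decisions are functions of the coins it has seen. Calls made on other lines do not affect it.

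An \textit{instance} of a test is a node at the first step of the test together with its descendants inside the test. These nodes share one sign. Call an instance \textit{hidden} if it is active and of level $r$. The \textit{transcript} $\tau$ of the line lists all its coins, and the signs of all instances which it begins and which are not hidden. Activity depends only on signs of lower levels, so $\his$ and $\tau$ determine which instances are hidden. The line knows only old nodes and its own nodes. Therefore every hidden instance on a path known to the line was begun by the line itself.

For a hidden instance $i$, let $d_i$ be the number of its coins in $\tau$, and let $s_i$ be $\theta$ times their sum. Summing over the hidden signs, we obtain
\[
\Q_0(\tau|\his)=p(\tau)\prod_i\frac{\cosh s_i}{(2\cosh\theta)^{d_i}},\qquad
\Q_r(\tau|\his)=p(\tau)\prod_i\frac{\cosh2s_i}{(2\cosh2\theta)^{d_i}},
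\]
with a common factor $p(\tau)$. Since $\sum_id_i\le D$ and $\cosh2\theta\le e^{2\theta^2}$, \eqref{eq:n} gives
\begin{equation}\label{eq:LR}
\prod_i\frac{\cosh2s_i}{\cosh s_i}\le e^{\eta^2K/2}\,\frac{\Q_r(\tau|\his)}{\Q_0(\tau|\his)}.
\end{equation}
Every factor on the left is at least $1$. Thus a line cannot offset strong evidence on its path by further calls elsewhere.

\textit{Success of one call.} Under $\Q_0$, given $\his$ and $\tau$, the hidden signs are independent, and the law of $\sigma_i$ is proportional to $e^{\sigma s_i}$. Suppose that the last call of $\tau$ creates a node located at a gate of level $r$. Let $I$ be the set of active instances of the tests of this gate on the path to that node. They are all hidden, and $|I|\le K$. By log-convexity,
\[
\cosh(s+\eta)\le\sqrt{\cosh2s\,\cosh2\eta}\le e^{\eta^2}\cosh2s.
\]
Markov's inequality and \eqref{eq:LR} now yield
\begin{align*}
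\Q_0\Big(\sum_{i\in I}\sigma_i\ge2\eta K\,\Big|\,\his,\tau\Big)
&\le e^{-2\eta^2K}\prod_{i\in I}\frac{\cosh(s_i+\eta)}{\cosh s_i}\\
&\le e^{-\eta^2K}\prod_i\frac{\cosh2s_i}{\cosh s_i}
\le e^{-\eta^2K/2}\,\frac{\Q_r(\tau|\his)}{\Q_0(\tau|\his)}.
\end{align*}

\textit{Summation.} Multiply by $\Q_0(\tau|\his)$. Sum over the transcripts which end with the call at the given address, and then over all addresses. The sum of the terms $\Q_r(\tau|\his)$ is the conditional expected number of calls in round $r$ under $\Q_r$. Integrating over $\his\in E_{r-1}$, where the two laws agree, gives \eqref{eq:oneround}.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{th:main}}

Consider an algorithm which has work at most $W$ and meets a fixed one of the requirements \eqref{eq:accurate} on all $\alpha$-stable models. Adding empty rounds, we may assume that it has exactly $R$ rounds.

We twice use the following observation. Suppose that two models have norming constants with ratio greater than $4$, and that the runs on them can be coupled to coincide outside an event $G$. The intervals $[z/2,2z]$ of the two models are disjoint. So the first requirement in \eqref{eq:accurate} implies $\Pr(G)\ge1/2$.

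Apply this to any stable model and the model with $\ell_m$ multiplied by $5$. It shows that a node of time $m$ is created with probability at least $1/2$. Under the second requirement such a node is always created. In both cases
\begin{equation}\label{eq:trivial}
W\ge m/2\ge2.
\end{equation}

\textit{The layout.} A block of level $1$ consists of $K$ tests of level $1$, which form its gate. A block of level $r\ge2$ consists of $K$ repetitions of the following pair: a block of level $r-1$, and then a test of level $r$ whose key is the gate of that block. These $K$ tests form the gate of the block of level $r$. The layout consists of $J$ blocks of level $R$, where $J=J(\alpha)$ satisfies $(1+0.9(e^\gamma-1))^J>4$. Take
\[
K=\big\lfloor(\eta/(6J))^2u\big\rfloor,
\]
and note that $K\le m^2/D\le D$. If $K<(2\log10)/\eta^2$, then $u\le C$ and \eqref{eq:trivial} proves the theorem. So assume the contrary. Then $K\ge2$, and by \eqref{eq:n} the length of the layout is
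\[
Jn(K+\cdots+K^R)\le\frac{6J}\eta\sqrt D\,K^{R-1/2}\le\sqrt D\,u^{R-1/2}=m.
\]
Let $\Q'$ be the model $\Q_0$ with an additional likelihood factor $e^\gamma$ at every open gate of level $R$.

\textit{Stability.} Fix $s\le t$ and a state $x$ at time $s$, and consider $\Q_r$. Given all the signs, the coins are independent. So $h_{s,t}(x)$ is the mean, over the future signs, of a product with one factor $w(\sigma\vartheta)^j$ per test, where $j$ counts the steps of the test in $]s,t]$. At most two factors depend on $x$. One belongs to the test containing time $s$. The other belongs to the test of level $r$ which follows the block of level $r-1$ containing $s$, if there is such a block. By \eqref{eq:onetest}, $h_{s,t}(x)$ is within a factor $e^{4\gamma}$ of a number which does not depend on $x$. Since $e^{-\gamma}\le\ell_s\le e^\gamma$, condition \eqref{eq:stable} holds with $e^{10\gamma}=\alpha$.

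In $\Q_0$ only the first factor depends on $x$. In $\Q'$ the second factor is replaced by the additional factor of the current block of level $R$, which lies in $[1,e^\gamma]$. So all these models are $\alpha$-stable.

\textit{The posterior opens the gates.} Under the posterior of $\Q_0$, every gate is open with probability at least $0.9$. To see this, argue by induction on the level. The sum which defines a gate has $K$ independent terms in $[-1,1]$. By \eqref{eq:bias} each term has mean at least $0.9\cdot4\eta\ge3\eta$. By Hoeffding's inequality the gate is closed with probability at most $e^{-\eta^2K/2}\le0.1$.

\textit{Conclusion.} Let $G$ be the event that the algorithm creates a path containing an open gate of level $R$. The second requirement in \eqref{eq:accurate} gives $\Q_0(G)\ge0.9-0.25$. For the first requirement, note that the blocks of level $R$ are independent under the posterior of $\Q_0$. The ratio of the norming constants of $\Q'$ and $\Q_0$ is therefore at least $(1+0.9(e^\gamma-1))^J>4$. The two runs coincide outside $G$. So in both cases $\Q_0(G)\ge1/2$.

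Lemma~\ref{le:gates} gives $2RW\ge e^{\eta^2K/2}$. The layout fits in $m$ steps, so $R\le m\le2W$. With \eqref{eq:trivial} we obtain $W^4\ge4W^2\ge e^{\eta^2K/2}$, and hence $\log W\ge cu$. Together with \eqref{eq:trivial}, this proves the bound. \qed

\subsection{Proof of Theorem \ref{th:mixing}}

Put $L=\lfloor\sqrt m\rfloor$, $k=\lfloor L/2\rfloor$ and $J=\lceil m/L\rceil$. Let $a_j=\min(jL,m)$ for $j\ge0$, and $a_{-1}=0$. Draw $\xi$ from the prior and condition on it. For each $j=0,\ldots,J-1$, run $J$ local filters on $]a_{j-1},a_{j+1}]$ from $\xi_{a_{j-1}}$. Let $\bar Z^j_t$ be their average and $z_t^j$ its mean. Define the guide by
\[
g_t=g_{a_j}\bar Z^j_t/\bar Z^j_{a_j},\qquad a_j\le t\le a_{j+1}.
\]
The span is at most $m+2Lk\le2m$, and the work is at most $m+J^2m\le Cm^2$.

The ratios $z_t/z_{a_j}$ and $z_t^j/z^j_{a_j}$ are the integrals of $h_{a_j,t}$ with respect to two filtering distributions at time $a_j$. These coincide for $j=0$. For $j\ge1$ they arise from two laws at time $a_{j-1}$ through the same $L$ kernels
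\[
P_s(x,dy)H_{s+1,a_j}(y)/h_{s,a_j}(x),\qquad a_{j-1}\le s<a_j.
\]
By \eqref{eq:mixing}, any two rows of such a kernel agree up to a factor $\beta^2$. So the two filtering distributions are within $\delta=(1-\beta^{-2})^L$ in total variation, and the two ratios agree up to a factor $1+\alpha\delta$. Note that $J\delta\le C$.

Put $U^j_t=\bar Z^j_t/z^j_t$, and let $s_j,t_j$ be the projections of $s,t$ on $[a_j,a_{j+1}]$. The preceding comparison gives
\[
\rho_s/\rho_t\le(1+\alpha\delta)^{2J}\prod_jU^j_{s_j}/U^j_{t_j},
\]
and the factors of the product are independent. Write one of them as $U/V$. Both $U$ and $V$ are averages, over the same $J$ independent filters, of variables with mean $1$. Since $2L/k\le6$, these variables have bounded moments of order $\pm4$ by \eqref{eq:moments}. The identity $U/V=U-U(V-1)+U(V-1)^2/V$ yields
\[
\Ex[U/V]\le1+|{\rm Cov}(U,V)|+\|U\|_4\,\|V-1\|_4^2\,\|1/V\|_4\le1+C/J.
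\]
Hence $\Ex[\rho_s/\rho_t]\le C$. In particular $\Ex\rho_t^{\pm1}\le C$.

In the second round run gPTPF with $\lambda=C'm$, where $C'$ is so large that $\Ex\Delta\le1/16$. The remaining claims follow from Proposition~\ref{pr:tree}(i) and \eqref{eq:proper}. \qed

\subsection{Proof of Theorem \ref{th:onesided}}

Take $\alpha=2$ and $K=\lfloor(\eta/3)^2m^2/(DR^2)\rfloor\le D$. If $K<(2/\eta^2)\log(10m)$, the claim follows from $W\ge m$. Otherwise use the following layout: $K$ tests of level $1$, then $K$ tests of level $2$, and so on up to level $R$. The tests of level $r$ form one gate, which is the key of every test of level $r+1$. By \eqref{eq:n} the length is $RKn\le m$. By \eqref{eq:bias} and Hoeffding's inequality, under the posterior of $\Q_0$ all gates are open with probability at least $1-Re^{-\eta^2K/2}\ge0.9$.

Model $\Q_0$ is stable, as before. We check \eqref{eq:onesided} on $]0,m]$ for $\Q_r$. Let a star refer to the model in which all tests of level $r$, active or not, have strength $2\theta$. In that model the tests are independent. The first $j$ steps of a test with a fresh sign have mean weight $(w(\vartheta)^j+w(-\vartheta)^j)/2$, which is nondecreasing in $\vartheta\ge0$. Integrating the tests backwards and using \eqref{eq:onetest} for the current test, we obtain
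\[
z_t\le z_t^*,\qquad\sup H_{s,t}\le e^{6\gamma}\inf H^*_{s,t}\le e^{6\gamma}z^*_t/z^*_{s-1}.
\]
The two models agree before the tests of level $r$ begin, and also on all paths on which these tests are active. Hence $z_t\ge0.9z_t^*$. So \eqref{eq:onesided} holds with the constant $2^{0.6}/0.9<2$.

Lemma~\ref{le:gates} now gives $RWe^{-\eta^2K/2}\ge0.9-0.25$. Since $R\le m\le W$, we conclude that $\log W\ge cK$. \qed

\end{document}
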